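\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Safe Voting with Memory:\\ The Price of Abstention in Repeated Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meir, Shahaf, Shapiro and Talmon showed that a single election with a fraction $\sigma$ of sybils and a fraction $\mu$ of absent honest voters can be both safe and live only if $3\sigma+\mu<1$, even when absence is random. We show that in a sequence of elections the term $\mu$ can be exchanged for a one-time cost.

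We assume a fixed set of identities whose ballots can be linked across $T$ elections, and a population of size at least $C\log T$, where $C$ depends on the other parameters. Each honest voter turns out independently with a known probability $\phi>0$. Opinions, additional turnout and sybil votes are adversarial. For yes/no decisions and every $\sigma<1/3$, we give a mechanism that with high probability is safe in all elections, and that blocks in total at most
$\lfloor \ln\frac{1-\sigma}{1-3\sigma}\,/\ln\frac1{1-\phi}\rfloor$
proposals supported by all honest voters. In large populations this number is exactly optimal whenever the ratio is not an integer.

Among the proposals that would pass with margin $\eps$ under full participation however the sybils vote, the mechanism blocks $O\big(\frac{d+1}{\phi\eps}\log\frac2\eps\big)$, where $d$ is the VC dimension of the honest opinions. For $\phi\le1/4$ and small $\eps$, this order is optimal when $d\ge2$, and a model of opinions admits a bound independent of $T$ if and only if its VC dimension is finite. Safety and the dimension bound extend to every anonymous voting rule with finitely many ballots and outcomes.
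\end{abstract}

\section{Introduction}

An online community that votes has to cope with fake members who take part and with real members who do not. Meir, Shahaf, Shapiro and Talmon~\cite{MSST} treat both difficulties by giving a special role to the status quo. A mechanism is \emph{safe} if it makes only changes that the honest population, absentees included, would have made. It is \emph{live} if honest voters who agree on a change can obtain it.

Their results determine when one election can have both properties. With a fraction $\sigma$ of sybils and a fraction $\mu$ of absent honest voters, the condition is $3\sigma+2\mu<1$ for arbitrary absence and $3\sigma+\mu<1$ for random absence. At low turnout these conditions are very restrictive. If honest voters take part with probability $\phi$, the weaker of the two reads $\sigma<\phi/(2+\phi)$. At the $7.5\%$ turnout that~\cite{MSST} quotes from a participatory budgeting program, $4\%$ of sybils is already too much. The remedy offered there is delegation on a line, which requires every absentee to hand her vote to the nearest active voter.

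A community, however, holds many elections among the same members. Applying the one-election bound to each of them suggests that a small group of sybils can freeze a low-turnout community forever. We show that it cannot, if the mechanism remembers who voted how.

\paragraph{Voting with a ledger}
Suppose that few people vote against a proposal. They may be a thin sample of a large opposition, or they may be sybils, and one election cannot tell which. Over time the two explanations come apart. Samples of a large opposition keep bringing in people who have not objected before, whereas the sybils run out of new faces.

Our \emph{Ledger mechanism} turns this into an upper estimate of the size of the opposition, computed from past ballots. It keeps the status quo whenever the estimate leaves room for an honest majority against the change. It expels nobody, uses no delegation, and never learns whether a past decision was right.

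\paragraph{Results}
We assume that the identities and the set of sybils are fixed, that ballots can be linked across elections, and that $\phi$ is a known floor on each honest voter's independent chance of turning out. The population must be large compared with the logarithm of the number of elections. Under these assumptions the mechanism is, with high probability, safe in \emph{every} election, with no restriction on opinions. Abstention is paid for by blocked proposals, and we determine how many.

For proposals that all honest voters support, let $\mu_k=(1-\sigma)(1-\phi)^k$. The total number blocked can be kept below $k$ if
\[
\boxed{\,3\sigma+\mu_k<1\,}
\]
and cannot if $3\sigma+\mu_k>1$ (Theorems~\ref{thm:unanimous} and~\ref{thm:unanimousLB}). The case $k=1$ is the threshold of~\cite{MSST}. As $k$ grows the condition tends to $\sigma<1/3$, the threshold for full participation. With $10\%$ sybils and $7.5\%$ turnout, the sybils can block three such proposals in all.

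For contested proposals, we compare with what a safe rule can guarantee under full participation, up to a margin $\eps$. The number of exceptions is governed by the VC dimension $d$ of the honest opinions. For $\sigma<1/3$, $\phi\le1/4$, small $\eps$ and $d\ge2$, its optimal worst-case value is
\[
\Theta\Big(\frac{d}{\phi\eps}\log\frac1\eps\Big),
\]
and for every model of infinite dimension it is unbounded (Theorems~\ref{thm:loose} and~\ref{thm:dimLB}). The upper bound extends from Majority to any anonymous rule with finitely many ballots and outcomes (Theorem~\ref{thm:general}). It needs a far larger population than the result on unanimous proposals.

\subsection{Related Work}

\paragraph{Sybils}
Sybil attacks were described by Douceur~\cite{Douceur}. Safety and liveness relative to a status quo, and the threshold $1/3$, are due to Shahaf, Shapiro and Talmon~\cite{SST}. The closest work to ours is~\cite{MSST}, from which we take the definitions and the one-election benchmarks. Our first lower bound is a many-election version of their indistinguishability argument. Recommender systems can limit the total damage done by sybils~\cite{RS,DSybil}, but they rely on feedback about the quality of past recommendations. In Byzantine agreement, Huang, Pettie and Zhu~\cite{HPZ} detect coalitions through correlations in repeated coin flips.

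\paragraph{Partial participation}
Meir~\cite{Meir} argues that low turnout undermines most guarantees of social choice theory. Bounding a population quantity under unknown selection is a classical approach in statistics~\cite{Manski}, also when response probabilities are known to be bounded~\cite{AL}. Each single bound that our mechanism computes is of this kind. What we add is that past ballots alone supply enough strata to make the bounds nearly tight in all but boundedly many rounds. Storable votes~\cite{Casella} and perpetual voting~\cite{Lackner} also link elections, in order to express intensity or to treat minorities fairly.

\paragraph{Robust estimation and learning}
Kane, Diakonikolas, Xiao and Liu~\cite{KDXL} estimate a sequence of means from a fixed set of sensors, a small fraction of which are corrupt. For product distributions they obtain an error independent of the horizon by grouping sensors according to their histories, an idea that we also use. Their honest sensors are identically distributed and always report, and that result uses a population exponential in the horizon. Our voters have individual opinions and respond selectively, and the population is logarithmic in the horizon.

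Our turnout model is semirandom in the sense of Feige and Kilian~\cite{FK}. Learning from a random sample to which an adversary adds correct examples is studied in~\cite{GHMS,LPS}. Lemma~\ref{lem:sampling} combines the double sampling proof of the $\eps$-net theorem~\cite{HW} with sequential symmetrization~\cite{RST} and with domination of an adaptive sample by an independent one~\cite{HRS}. The set system in Theorem~\ref{thm:dimLB}(b) is modeled on the construction of Pach and Tardos for $\eps$-nets~\cite{PT}.

\subsection{Structure of the Paper}

We begin with the simplest case and remove its restrictions one at a time.
\begin{itemize}
\item Section~\ref{sec:basic} defines the model and the mechanism, and finds the number of unanimous proposals that sybils can block.
\item Section~\ref{sec:contested} treats contested proposals and proves the characterization by VC dimension.
\item Section~\ref{sec:general} passes to general voting rules.
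\item Section~\ref{sec:lp} gives a polynomial-time variant for two alternatives, with weaker bounds.
\item Section~\ref{sec:discussion} discusses the assumptions and some open questions.
\end{itemize}

\paragraph{Main notation}
The following symbols are used throughout.
\begin{center}
\begin{tabular}{|ll|}
\hline
$V=H\cup S$ & the $n$ identities, honest and sybil, with $|S|\le\sigma n$\\
$\phi$ & floor on the turnout probability of an honest voter\\
$q=(1-\sigma)/2$ & an honest opposition of $qn$ voters may be half of $H$\\
$T$, $M$ & number of elections, and bound on the number of questions\\
$O_Q$ & honest voters, active or not, whose opinion lies in $Q$\\
$N_Q$ & identities, honest or not, that cast a ballot in $Q$\\
$\hat o_Q$ & the mechanism's upper estimate of $|O_Q|/n$\\
$\ell$, $\eta$ & size of the mechanism's tests, and its sampling slack\\
\hline
\end{tabular}
\end{center}

\section{The Basic Setting: Repeated Votes on Two Alternatives}\label{sec:basic}

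\subsection{Preliminaries}

Fix $\sigma\in[0,1)$ and $\phi\in(0,1)$, and put $q=(1-\sigma)/2$. An adversary splits a set $V$ of $n$ identities, once and for all, into honest voters $H$ and sybils $S$, with $|S|\le\sigma n$. In each of $T$ elections the community chooses between the current status quo $r$ and a proposal $p$. Election $t$ proceeds as follows.
\begin{enumerate}
\item Knowing the entire past, the adversary chooses the issue and the opinion of every honest voter.
\item A \emph{core} $R_t\subseteq H$ is drawn. It contains each honest voter independently with probability $\phi$.
\item Having seen $R_t$, the adversary chooses the set $H_t^+$ of active honest voters, with $R_t\subseteq H_t^+\subseteq H$. These voters cast their opinions. Each sybil votes or abstains as the adversary wishes.
\item The mechanism sees which identity cast which ballot, and announces the outcome.
\end{enumerate}
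The mechanism knows $V,T,\sigma,\phi$ and sees the issues. It does not see $S$ or $R_t$. Both the mechanism and the adversary may be randomized. A realization of the $T$ elections is a \emph{run}.

The model includes every situation in which honest voters turn out independently with probabilities at least $\phi$. These probabilities may depend on the voter, on the history and on her current opinion. We speak of \emph{uniform participation} when $H_t^+=R_t$ for all $t$. This is the random participation model of~\cite{MSST}, in its version with independent voters.

\paragraph{Safety and liveness}
The base rule is Majority among all honest voters, with ties going to $r$.

\begin{definition}[Safety over time]
The outcome $r$ is always \emph{safe}. The outcome $p$ is safe if more than half of $H$ prefers $p$. A mechanism is \emph{$\delta$-safe} if, against every adversary, all $T$ outcomes are safe with probability at least $1-\delta$.
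\end{definition}

Note that $\delta$ bounds the chance of even one unsafe decision in the whole run. A proposal is \emph{blocked} if the outcome is $r$, and \emph{unanimous} if all honest voters prefer it. Liveness in~\cite{MSST} forbids blocking a unanimous proposal. We count how often this happens.

\subsection{The Ledger Mechanism}

So that the same estimates can serve in Section~\ref{sec:general}, we allow each election to have any finite set of ballots, together with a list of \emph{questions} fixed before the core is drawn. A question is a set $Q$ of ballots. Questions of different elections are regarded as distinct, and there are at most $M$ in total. We write $O_Q$ for the set of honest voters whose opinion is in $Q$, and $N_Q$ for the set of identities that cast a ballot in $Q$. For a question of election $t$,
\begin{equation}\label{eq:sandwich}
R_t\cap O_Q\ \subseteq\ N_Q\ \subseteq\ O_Q\cup S .
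\end{equation}
With two alternatives, the only question is $\{r\}$ and $M=T$. We then write $O_t$ for the honest \emph{opposition} and $N_t$ for the \emph{objectors}.

The \emph{ledger} at election $t$ is the list of the sets $N_Q$ from all earlier elections.

\begin{definition}[Tests and estimates]
Fix an integer $\ell\ge0$ and a slack $\eta\in(0,1]$. A \emph{test} at election $t$ is a set $W\subseteq V$ accepted by a binary decision tree with at most $\ell$ internal nodes, each of which asks whether the identity belongs to some set in the ledger. For a question $Q$ of election $t$ and any $W\subseteq V$, put
\[
f_Q(W)=\frac1n\Big(|V\setminus W|+\frac{|N_Q\cap W|}{\phi}\Big),
\qquad
\hat o_Q=\eta+\min_{W\text{ a test}}f_Q(W).
\]
\end{definition}

In words, $f_Q(W)$ counts everybody outside $W$ as a member of $O_Q$, and scales up the ballots seen inside $W$ by $1/\phi$. Up to sampling error both steps can only overcount, so the mechanism may use the smallest value that it finds.

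\begin{definition}[Ledger mechanism, two alternatives]
In election $t$, keep $r$ if $\hat o_t\ge q$, and adopt $p$ otherwise.
\end{definition}

\begin{lemma}[Validity]\label{lem:valid}
Let
\begin{equation}\label{eq:delta}
\delta_0=2M(8M)^{\ell}\exp(-\phi\eta^2n/2).
\end{equation}
Against every adversary, with probability at least $1-\delta_0$, all questions satisfy $|O_Q|\le n\hat o_Q$.
\end{lemma}

\begin{proof}
There are at most $4^\ell$ shapes of trees with $\ell$ internal nodes, at most $M^\ell$ ways to label these nodes, and $2^{\ell+1}$ ways to label the leaves. If the ledger is nonempty, smaller trees can be padded to this size. If it is empty, the only tests are $\emptyset$ and $V$. So each election has at most $2(8M)^\ell$ tests.

Condition on everything that precedes the draw of $R_t$. This fixes the tests, the questions and the sets $O_Q$ of election $t$. For a given $Q$ and $W$, the variable $|R_t\cap O_Q\cap W|$ is binomial with mean $\phi|O_Q\cap W|\le\phi n$. By the Chernoff bound, it falls more than $\phi\eta n$ below its mean with probability at most $\exp(-\phi\eta^2n/2)$. If it does not, then \eqref{eq:sandwich} gives
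\[
nf_Q(W)\ge|V\setminus W|+|O_Q\cap W|-\eta n\ge|O_Q|-\eta n .
\]
A union bound over questions and tests finishes the proof.
\end{proof}

Thus a population of size $O\big((\ell+1)\log(2M/\delta)/(\phi\eta^2)\big)$ suffices for $\delta_0\le\delta$. For fixed $\ell$, $\eta$ and $\phi$, the number of elections may be exponential in $n$.

\subsection{The Optimal Tradeoff}

Let $\mu_k=(1-\sigma)(1-\phi)^k$. When $|S|=\sigma n$, this is the expected fraction of $V$ that is honest and misses $k$ given cores. Since $q(1-(1-\phi)^k)=(1-\sigma-\mu_k)/2$, we have $3\sigma+\mu_k<1$ exactly when some $\eta>0$ satisfies
\begin{equation}\label{eq:eta}
(q-\eta)\big(1-(1-\phi)^k\big)>\sigma .
\end{equation}

\begin{theorem}\label{thm:unanimous}
The Ledger mechanism is $\delta_0$-safe for every $\ell$ and $\eta$. If $3\sigma+\mu_k<1$, $\eta$ satisfies~\eqref{eq:eta} and $\ell\ge k-1$, then in every run it blocks fewer than $k$ unanimous proposals.
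\end{theorem}

\begin{proof}
If $p$ is unsafe then $|O_t|\ge|H|/2\ge qn$. On the event of Lemma~\ref{lem:valid} this gives $\hat o_t\ge q$, and $r$ is kept.

For the second claim we prove a statement that will be used again:
\begin{equation}\label{eq:few}
\text{fewer than $k$ elections have a question with $N_Q\subseteq S$ and $\hat o_Q\ge q$.}
\end{equation}
Suppose that $Q_1,\dots,Q_k$ are such questions, from distinct elections in chronological order. Let $Z_j=N_{Q_1}\cup\dots\cup N_{Q_j}$ and $z_j=|Z_j|/n$, with $z_0=0$. The set $V\setminus Z_{j-1}$ is accepted by a tree with $j-1\le\ell$ internal nodes, so it is a test at the election of $Q_j$. Therefore
\[
q-\eta\le f_{Q_j}(V\setminus Z_{j-1})=z_{j-1}+\frac{z_j-z_{j-1}}{\phi},
\]
that is, $q-\eta-z_j\le(1-\phi)(q-\eta-z_{j-1})$. By induction $z_k\ge(q-\eta)(1-(1-\phi)^k)>\sigma$. This contradicts $Z_k\subseteq S$ and proves~\eqref{eq:few}. A blocked unanimous proposal has $N_t\subseteq S$ and $\hat o_t\ge q$, so the theorem follows.
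\end{proof}

\begin{example}
Let $\sigma=0.1$ and $\phi=0.075$. Then $3\sigma+\mu_1>1.13$, so a single election cannot be both safe and live. Ignoring the slack, blocking one, two, three and four proposals takes at least about $3.4\%$, $6.5\%$, $9.4\%$ and $12.1\%$ of all identities. The sybils cannot afford the fourth. Indeed, \eqref{eq:eta} holds with $k=4$ and $\eta=0.075$. With $\ell=3$, a population of $400{,}000$ and a million elections, \eqref{eq:delta} gives $\delta_0<10^{-9}$.
\end{example}

One could also reach the condition $3\sigma+\mu_k<1$ by holding every vote $k$ times. That pays $k-1$ extra rounds for each proposal. Theorem~\ref{thm:unanimous} loses at most $k-1$ elections in the whole run.

\paragraph{Lower bound}
No other use of the history does better, even if turnout is exactly $\phi$.

\begin{theorem}\label{thm:unanimousLB}
Fix $\sigma,\phi,k$ with $3\sigma+\mu_k>1$, and let $T\ge k$. There is an adversary with uniform participation whose first $k$ proposals are unanimous, and against which every $\delta$-safe mechanism blocks all $k$ with probability at least $1-\delta-o(1)$ as $n\to\infty$.
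\end{theorem}

\begin{proof}
The assumption forces $\sigma>0$. Choose $s\in\{\lfloor\sigma n\rfloor-1,\lfloor\sigma n\rfloor\}$ so that $n-s=2m$ is even. A \emph{record} lists what one identity does in the first $k$ elections. Draw three lists $L_0,L_1,L_2$ of $m$ records each, in which every entry is independently a vote with probability $\phi$ and an abstention otherwise. Votes in $L_0$ are for $r$, and votes in $L_1$ and $L_2$ are for $p$. Consider two scenarios, each with $s$ sybils.
\begin{itemize}
\item In the \emph{real} scenario all honest voters prefer $p$, and their cores produce $L_1$ and $L_2$. The adversary draws $L_0$, and distinct sybils replay its nonempty records.
\item In the \emph{decoy} scenario $m$ honest voters prefer $r$ and $m$ prefer $p$, and their cores produce $L_0$ and $L_1$. The adversary draws $L_2$, and distinct sybils replay its nonempty records.
\end{itemize}
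The remaining sybils abstain. If there are more than $s$ records to replay, all sybils abstain. In both scenarios the roles are assigned to identities by a uniformly random permutation.

Let $E$ be the event that each of $L_0$ and $L_2$ has at most $s$ nonempty records. The expected number in one list is $m(1-(1-\phi)^k)=n(1-\sigma-\mu_k)/2+O(1)$, and $(1-\sigma-\mu_k)/2<\sigma$. Hence $\Pr[E]=1-o(1)$. For lists in $E$, both scenarios produce the same multiset of $n$ records in uniformly random order, so the decisions of the mechanism have the same distribution.

In the decoy scenario only $r$ is safe. There, with probability at least $1-\delta-o(1)$, the event $E$ holds and all $k$ outcomes are $r$. The same is then true in the real scenario.
\end{proof}

Solving $3\sigma+\mu_k<1$ for $k$ gives the following.

\begin{corollary}
Let $\sigma<1/3$. In large populations, the total number of blocked unanimous proposals can be held to
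\[
\left\lfloor \ln\frac{1-\sigma}{1-3\sigma}\Big/\ln\frac1{1-\phi}\right\rfloor
\]
by a mechanism that is safe with high probability. Unless the ratio is an integer, no such mechanism guarantees a smaller number. For $\sigma\ge1/3$ there is no bound independent of $T$.
\end{corollary}

\begin{remark}[Totals are not enough]\label{rem:totals}
Suppose that a mechanism sees only the vote totals of each election, and that $3\sigma+\mu_1>1$. Use the two scenarios above with $k=1$, drawing fresh lists in each election. For fixed $T$, the two sequences of totals can be coupled to agree with probability $1-o(1)$. So a $\delta$-safe mechanism of this kind blocks all $T$ unanimous proposals with probability at least $1-\delta-o(1)$.
\end{remark}

\section{Beyond Unanimity}\label{sec:contested}

Under full participation, the least conservative safe rule of~\cite{MSST} is the supermajority rule that adopts $p$ when fewer than $qn$ identities object. It passes a proposal however the sybils vote exactly when $|O_t|+|S|<qn$. This is our benchmark.

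\begin{definition}[Clear proposals and loose elections]
A proposal is \emph{$\eps$-clear} if $|O_t|+|S|\le(q-\eps)n$. An election is \emph{$\eps$-loose} if one of its questions satisfies $\hat o_Q\ge(|O_Q|+|S|)/n+\eps$.
\end{definition}

The Ledger mechanism can block an $\eps$-clear proposal only in an $\eps$-loose election. The argument of Theorem~\ref{thm:unanimous} does not bound the number of these, because the objectors are no longer confined to one small set. A different honest minority may be mobilized each time. What matters is the number of ways in which the honest population can divide.

\begin{definition}[Dimension]
The \emph{dimension} of a run is the largest $d$ for which there are questions $Q_1,\dots,Q_d$, from distinct elections, such that honest voters exhibit all $2^d$ patterns of membership in $O_{Q_1},\dots,O_{Q_d}$.
\end{definition}

For two alternatives, this is the VC dimension of the family $\{\{t:i\in O_t\}:i\in H\}$. If the honest voters form $m$ parties that each think alike, then $d\le\log_2m$. If they have fixed ideal points in $\mathbb R^D$ and prefer the nearer of two alternatives, then $d\le D$. The mechanism is told neither the parties nor the points.

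\subsection{Upper Bound}

\begin{theorem}\label{thm:loose}
Let $\eps\in(0,1]$ and $\eta\le\eps/4$. In each of the following cases, if $\ell\ge(e/\phi)^{4\Lambda}$ then fewer than $\Lambda/\phi$ elections are $\eps$-loose.
\begin{enumerate}
\item[(a)] In every run of dimension at most $d$, with $\displaystyle\Lambda=\frac{16(d+1)}{\eps}\ln\frac{40}{\eps}$.
\item[(b)] Under uniform participation and arbitrary opinions, with probability at least $1-M\exp(-\phi\eta^2n/3)$, with $\displaystyle\Lambda=\frac{256}{\eps^2}\ln\frac{640}{\eps^2}$.
\end{enumerate}
For two alternatives, the same bounds hold for the number of blocked $\eps$-clear proposals.
\end{theorem}

The mechanism does not use $d$. One may take $\ell$ as large as~\eqref{eq:delta} allows, and the theorem then applies to every $d$ for which this $\ell$ is large enough. If the dimension turns out to be higher, safety is unaffected.

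The proof follows one random identity through the loose elections. We thin its ballots so that each survives with conditional probability at most $\phi$. If no test lowers the estimates, this sparse sample keeps misrepresenting the identity's opinions. A sparse sample cannot do so for long when the opinions come from a family of small VC dimension. We prove this last fact first. Write $[K]=\{1,\dots,K\}$.

\begin{lemma}[Adaptive sampling]\label{lem:sampling}
Let $Y_1,\dots,Y_K$ be $\{0,1\}$-valued random variables with $u_j:=\Pr[Y_j=1\mid Y_1,\dots,Y_{j-1}]\le\phi$. Let $\calC$ be a nonempty family of subsets of $[K]$ of VC dimension at most $d$, where $d\ge1$. If $0<\alpha\le\beta$ and $e^{\alpha}+e^{-\beta}\le2$, then
\[
\E\max_{c\in\calC}\sum_{j\in c}(\alpha u_j-\beta Y_j)\le d\Big(1+\ln\Big(1+\frac{2\phi K}{d}\Big)\Big).
\]
\end{lemma}

\begin{proof}
The left side depends only on the law of $Y$. We may therefore generate $Y_j=\one[\omega_j\le u_j]$ recursively from independent uniform variables $\omega_j\in[0,1]$. Take further independent uniform variables $\omega'_j$ and put $Y'_j=\one[\omega'_j\le u_j]$, with the same $u_j$. Since $\E[Y'_j\mid\omega]=u_j$, Jensen's inequality bounds the left side by $\E\max_cZ_c$, where
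\[
Z_c=\sum_{j\in c}(\alpha Y'_j-\beta Y_j).
\]

Condition on the unordered pairs $\{\omega_j,\omega'_j\}$. This fixes the set $I=\{j:\min(\omega_j,\omega'_j)\le\phi\}$, and the orders within the pairs remain independent fair coins. Outside $I$ we have $Y_j=Y'_j=0$, so $Z_c$ depends only on $c\cap I$. By the Sauer--Shelah lemma~\cite{Sauer}, the number of distinct sets $c\cap I$ is at most $\sum_{a\le d}\binom{|I|}{a}\le\big(e(1+|I|/d)\big)^d$.

Given the first $j-1$ coins, $u_j$ is fixed. The pair $(Y_j,Y'_j)$ is then surely $(0,0)$, surely $(1,1)$, or equally likely to be $(0,1)$ or $(1,0)$. The conditional mean of $\exp(\alpha Y'_j-\beta Y_j)$ is accordingly $1$, $e^{\alpha-\beta}$ or $(e^\alpha+e^{-\beta})/2$, and each is at most $1$. Hence $e^{Z_c}$ has conditional mean at most $1$ for every $c$. Choose one $c$ for each set $c\cap I$. Then $\max_cZ_c\le\ln\sum_ce^{Z_c}$, and by Jensen's inequality the conditional mean of this is at most $d(1+\ln(1+|I|/d))$. Finally, $\E|I|\le2\phi K$ and the logarithm is concave.
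\end{proof}

The next proposition says that the tests compete with any sequence of strata of small dimension, including strata chosen by somebody who knows the sybils and all opinions. It is a deterministic statement about a run.

\begin{proposition}\label{prop:compete}
Let $\Delta\in(0,1]$, let $d\ge1$ be an integer, and let $\kappa$ be either $\Delta^2/32$ or $\Delta/4$. Put $\Lambda=(2d/\kappa)\ln(5/\kappa)$ and $K=\lceil\Lambda/\phi\rceil$, and assume $\ell\ge(e/\phi)^{4\Lambda}$. Let $Q_1,\dots,Q_K$ be questions from distinct elections, in chronological order. Let $B_1,\dots,B_K\subseteq V$ be such that the sets $b(i)=\{j:i\in B_j\}$, $i\in V$, form a family of VC dimension at most $d$. If $\kappa=\Delta/4$, assume also that $N_{Q_j}\cap B_j=\emptyset$ for all $j$. Then for some $j$, some test $W$ at the election of $Q_j$ satisfies
\[
f_{Q_j}(W)<f_{Q_j}(B_j)+\Delta .
\]
\end{proposition}

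\begin{proof}
Suppose not. The run is fixed, and all randomness below is introduced for the proof.

\smallskip\noindent\textbf{Thinning.}
Choose $i\in V$ uniformly, and independently choose $\theta_1,\dots,\theta_K$ uniformly and independently in $[0,1]$. Put $X_j=\one[i\in N_{Q_j}]$ and $b=b(i)$. Define recursively
\[
\pi_j=\Pr[X_j=1\mid Y_1,\dots,Y_{j-1}],\qquad Y_j=X_j\cdot\one[\theta_j\pi_j\le\phi].
\]
Here $\pi_j$ is a function of the string $(Y_1,\dots,Y_{j-1})$, set to $0$ on strings of probability zero. Since $\theta_j$ is independent of $i,\theta_1,\dots,\theta_{j-1}$,
\[
u_j:=\Pr[Y_j=1\mid Y_1,\dots,Y_{j-1}]=\min(\pi_j,\phi).
\]
Let $h=\lceil3\phi K\rceil$. We have $\E\,2^{\sum_jY_j}\le(1+\phi)^K\le e^{\phi K}$ and $\phi K\ge\Lambda\ge\ln(2/\Delta)$. So
\begin{equation}\label{eq:tail}
\Pr\Big[\sum_jY_j\ge h\Big]\le e^{\phi K}2^{-h}\le e^{-\phi K}\le\Delta/2 .
\end{equation}

\noindent\textbf{The tests.}
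For fixed $\theta$, let $W_j(\theta)$ be the set of identities for which $\pi_j<\phi$ and $Y_1+\dots+Y_{j-1}<h$. A decision tree recognizes this set by computing $Y_1,\dots,Y_{j-1}$ in order and rejecting as soon as it has seen $h$ ones. At step $s$ it sets $Y_s=0$ without a query if $\theta_s\pi_s>\phi$, and otherwise asks whether $i\in N_{Q_s}$. Its internal nodes correspond to distinct binary strings of length less than $K$ with fewer than $h$ ones. The number of such strings is
\[
\sum_{a=1}^h\binom Ka\le\phi^{-h}(1+\phi)^K\le(e/\phi)^h\le\ell,
\]
because $\phi K\le h\le3\Lambda+4\le4\Lambda$. Thus $W_j(\theta)$ is a test at the election of $Q_j$.

The event $i\in W_j(\theta)$ is determined by $Y_1,\dots,Y_{j-1}$. Averaging over $\theta$ and using~\eqref{eq:tail}, we get
\begin{align*}
f_{Q_j}(B_j)+\Delta&\le\E_\theta f_{Q_j}(W_j(\theta))
=\E\Big[\one[i\notin W_j(\theta)]+\one[i\in W_j(\theta)]\frac{\pi_j}{\phi}\Big]\\
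&\le\E\min(1,\pi_j/\phi)+\Delta/2=\E u_j/\phi+\Delta/2 .
\end{align*}
On the other hand, $u_j\le\phi$ and $Y_j\le X_j$ give
\[
\phi f_{Q_j}(B_j)=\phi\Pr[j\notin b]+\E\big[X_j\one[j\in b]\big]
\ge\E\big[u_j\one[j\notin b]\big]+\E\big[Y_j\one[j\in b]\big].
\]
Combining the two bounds and summing over $j$ yields
\begin{equation}\label{eq:gap}
\E\sum_{j\in b}(u_j-Y_j)\ge\Delta\phi K/2 .
\end{equation}

\noindent\textbf{The contradiction.}
We choose $\alpha,\beta$ as in Lemma~\ref{lem:sampling} so that
\begin{equation}\label{eq:kappa}
\E\sum_{j\in b}(\alpha u_j-\beta Y_j)\ge\kappa\phi K .
\end{equation}
If $\kappa=\Delta/4$, then $Y_j=0$ for all $j\in b$, and by~\eqref{eq:gap} we may take $\alpha=1/2$ and $\beta=2$. If $\kappa=\Delta^2/32$, take $\alpha=\Delta/8$ and $\beta=\alpha+2\alpha^2$. Then $\beta^2/2\le\alpha^2$, so
\[
e^\alpha+e^{-\beta}\le(1+\alpha+\alpha^2)+(1-\beta+\beta^2/2)\le2.
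\]
By~\eqref{eq:gap} and $\E\sum_jY_j\le\phi K$, the left side of~\eqref{eq:kappa} is at least $(\alpha\Delta/2-2\alpha^2)\phi K=\kappa\phi K$.

Put $x=\phi K/d$. Lemma~\ref{lem:sampling} and~\eqref{eq:kappa}, followed by the tangent bound for the logarithm at $4/\kappa$, give
\[
\kappa x\le1+\ln(1+2x)\le\ln\frac4\kappa+\frac\kappa4+\frac{\kappa x}{2}.
\]
As $\kappa/4<\ln(5/4)$, this implies $x<(2/\kappa)\ln(5/\kappa)$. So $\phi K<\Lambda$, contrary to the choice of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loose}]
Suppose that $K=\lceil\Lambda/\phi\rceil$ elections are $\eps$-loose, and choose a witnessing question $Q_j$ from each. Every test $W$ at the election of $Q_j$ satisfies
\begin{equation}\label{eq:witness}
f_{Q_j}(W)\ge(|O_{Q_j}|+|S|)/n+\eps-\eta.
\end{equation}
We apply Proposition~\ref{prop:compete} with $\Delta=\eps/2$.

(a) Take $B_j=H\setminus O_{Q_j}$. By~\eqref{eq:sandwich} it is disjoint from $N_{Q_j}$, so $f_{Q_j}(B_j)=(|O_{Q_j}|+|S|)/n$. The sets $b(i)$ of honest voters form a family of VC dimension at most $d$. The sybils add only the empty set, which raises the dimension by at most one. The proposition, with dimension $d+1$ and $\kappa=\eps/8$, contradicts~\eqref{eq:witness}.

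(b) By the Chernoff bound, with the stated probability every question satisfies $|N_Q\cap H|\le\phi(|O_Q|+\eta n)$. Take $B_j=H$. Then $f_{Q_j}(B_j)\le(|O_{Q_j}|+|S|)/n+\eta$, and each $b(i)$ is $\emptyset$ or $[K]$. Since $\eps-2\eta\ge\Delta$, the proposition, with dimension $1$ and $\kappa=\eps^2/128$, contradicts~\eqref{eq:witness}.
\end{proof}

\subsection{Lower Bound}

We return to two alternatives. An \emph{opinion model} is a set of issues together with a family $\calC$ of sets of issues. An adversary \emph{follows} the model if each election concerns one of these issues, and each honest voter has a fixed $c\in\calC$ and opposes exactly the issues in $c$. The dimension of such a run is at most the VC dimension of $\calC$. A mechanism may be tailored to the model, but it must still be safe against every adversary.

\begin{theorem}\label{thm:dimLB}
Fix $\sigma<1/3$, $\phi\le1/4$ and $\eps\le2^{-8}$. In each case below there is an adversary that follows the model and uses no sybils, against which every $\delta$-safe mechanism for $T\ge K$ elections blocks $K$ proposals that are $\eps$-clear, with probability at least $1-\delta-o(1)$ as $n\to\infty$.
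\begin{enumerate}
\item[(a)] For every model of VC dimension at least $d$, with $K=d\lfloor1/(4\phi)\rfloor$.
\item[(b)] For every $d\ge2$ and a suitable model of VC dimension at most $d$, with $K\ge c_0\frac{d}{\phi\eps}\ln\frac1\eps$, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

The idea is that a voter's opinion on a new matter stays hidden for about $1/\phi$ elections. During that time her silence is consistent with a larger chance of opposition than the true one.

\begin{proof}
We again build a real scenario and a decoy. Both use a number $\rho\in[128\eps,1/2]$, fixed below. Split $V$ into $\lfloor n/4\rfloor$ \emph{swing voters}, $\lfloor(q-17\rho/64)n\rfloor$ identities that oppose everything, and the rest, who support everything. The last group has more than $\sigma n$ members, since $1/4+q+\sigma<1$. Members of the last two groups turn out independently with probability $2\phi$ in both scenarios. Each issue is put to the vote $L=\lfloor1/(4\phi)\rfloor$ times in a row.

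The issues are arranged in consecutive stages. The opinions of a swing voter are determined by her own string of independent fair bits, and each stage uses one \emph{new} bit. Her earlier bits single out at most two issues of the stage, which we call \emph{open} for her. She supports the other issues of the stage, and she opposes each open issue for exactly one value of the new bit. Each issue is open for her with probability $2\rho$. We obtain this structure in two ways.

\smallskip\noindent\textbf{The issues for (a).}
Take $d$ issues shattered by $\calC$, one per stage, and let $\rho=1/2$. Each issue is open for every swing voter, who opposes it if the new bit is $1$. By shattering, all the resulting opinion patterns occur in $\calC$. There are $dL$ elections.

\smallskip\noindent\textbf{The issues for (b).}
Let $J=\lfloor\log_2(1/(128\eps))\rfloor\ge1$ and $\rho=2^{-J}$. A \emph{block} has $J$ stages and uses bits $z_1,\dots,z_{2J-1}$, of which the first $J-1$ are drawn in advance. Stage $j$ has an issue $(j,v)$ for every $v\in\{0,1\}^J$. A swing voter opposes it if $(z_j,\dots,z_{j+J-1})=v$. The new bit is $z_{j+J-1}$, and the open issues are the two whose first $J-1$ bits match. We use $\lfloor d/2\rfloor$ blocks with independent bits. The number of elections is $\lfloor d/2\rfloor J2^JL=\Omega\big(\frac d{\phi\eps}\ln\frac1\eps\big)$.

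Let $\calC$ consist of the possible patterns of a swing voter, the empty set and the set of all issues. Suppose that three issues of one block are shattered. Then for each two of them, some swing pattern opposes those two and not the third. A swing pattern opposes only one issue per stage, so the three issues lie in stages $j<j'<j''$. Moreover, the middle issue agrees with each of the other two on their common bit positions. The windows starting at $j$ and $j''$ together cover the window starting at $j'$. So a swing pattern that opposes the first and third issues also opposes the second, a contradiction. Hence a shattered set has at most two issues in each block, and $\calC$ has VC dimension at most $d$.

\smallskip\noindent\textbf{The real scenario.}
Everybody is honest and turns out independently with probability $2\phi$. A swing voter opposes a given issue with probability $\rho$. So the opposition has expected size
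\[
(q-17\rho/64+\rho/4)n+O(1)\le(q-2\eps)n+O(1).
\]
The voters are independent and the number of elections is fixed. By Hoeffding's inequality, all proposals are $\eps$-clear with probability $1-o(1)$.

\smallskip\noindent\textbf{The decoy scenario.}
Now $\lfloor\sigma n\rfloor$ of the identities that support everything are sybils. The adversary also postpones the choice of each new bit. Call a swing voter \emph{undecided} in a stage until she first votes on an issue that is open for her. In every election on an open issue, an undecided voter is given a fresh opinion:
\begin{itemize}
\item with probability $3/4$ she opposes, and then turns out with probability $4\phi/3$;
\item with probability $1/4$ she supports, and then turns out with probability $4\phi$.
\end{itemize}
Both turnout probabilities lie in $[\phi,1]$, so this is allowed. Once she votes, the new bit is set to the value that explains her vote. If she is still undecided at the end of the stage, it is drawn at random. In all other elections she behaves as in the real scenario.

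On an open issue, an undecided voter thus votes $r$ with probability $\phi$, votes $p$ with probability $\phi$, and otherwise abstains. The same is true in the real scenario, where her earlier bits, her abstentions and her votes on other issues reveal nothing about the new bit. By induction over the elections, bits and ballots have the same joint law in both scenarios.

Fix an election, and condition on its issue being open for a given swing voter. She has seen fewer than $2L$ elections on open issues in this stage. So she is undecided with probability $w\ge(1-2\phi)^{2L}\ge(1-2\phi)^{1/(2\phi)}\ge1/4$. If she is decided, her new bit is fair and she opposes with probability $1/2$. Her overall probability of opposing is therefore $2\rho(1/2+w/4)\ge9\rho/8$, and the opposition has expected size at least
\[
(q-17\rho/64+9\rho/32)n-O(1)=(q+\rho/64)n-O(1).
\]
Since $|H|\le2qn+1$, with probability $1-o(1)$ only $r$ is safe in each of these elections. A $\delta$-safe mechanism therefore blocks all the proposals with probability at least $1-\delta-o(1)$ in the decoy scenario, and hence also in the real one.
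\end{proof}

Together, Theorems~\ref{thm:unanimous}, \ref{thm:loose}(a) and~\ref{thm:dimLB} characterize the opinion models in which abstention has a bounded price.

\begin{corollary}
Fix $\sigma<1/3$, $\phi\le1/4$, $\eps\le2^{-8}$ and $\delta\in(0,1/2)$. For an opinion model $\calC$, let $K(\calC)$ be the least $K$, or $\infty$ if there is none, with the following property. For every $T$ and all large $n$, some $\delta$-safe mechanism blocks at most $K$ proposals that are $\eps$-clear, with probability at least $1/2$, against every adversary that follows the model.

Then $K(\calC)$ is finite if and only if the VC dimension $d$ of $\calC$ is finite, and in that case
\[
d\Big\lfloor\frac1{4\phi}\Big\rfloor\le K(\calC)\le\frac{16(d+1)}{\phi\eps}\ln\frac{40}{\eps}.
\]
For $d\ge2$, the maximum of $K(\calC)$ over models of VC dimension at most $d$ is $\Theta\big(\frac d{\phi\eps}\ln\frac1\eps\big)$.
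\end{corollary}

\section{Beyond Two Alternatives}\label{sec:general}

Lemma~\ref{lem:valid} and Theorem~\ref{thm:loose} concern estimates of counts, and do not depend on the Majority rule. We now apply them to other rules.

Election $t$ has a finite ballot set $A_t$, a finite metric space of outcomes with a status quo $r_t$, and an anonymous base rule $\calG_t$. The rule maps each \emph{profile}, that is, each nonempty multiset of ballots, to an outcome. These data may change between elections, and they are announced before the core is drawn. Let $P_t$ be the profile of all honest opinions. We write $P(Q)$ for the number of ballots of $P$ that lie in $Q$, and $P\setminus P'$ for multiset difference.

As in~\cite{MSST}, $\calB(x,y)$ is the set of outcomes $z$ with $\mathrm{dist}(x,z)+\mathrm{dist}(z,y)=\mathrm{dist}(x,y)$, and an outcome is \emph{safe} if it lies in $\calB(r_t,\calG_t(P_t))$. For unordered candidates we use the discrete metric, so that the safe outcomes are the status quo and the honest winner.

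\begin{definition}[Robust outcome]
An outcome $x$ is \emph{$\eps$-robust} in election $t$ if $x\in\calB(r_t,\calG_t(P))$ for every profile $P$ with $(1-\sigma)n\le|P|\le n$ and $|P\setminus P_t|\le|S|+\eps n$.
\end{definition}

In words, the move to $x$ remains safe for every profile that the sybils could pass off as the honest one, with $\eps n$ ballots to spare. Even under full participation, only $0$-robust moves can be guaranteed.

\begin{observation}
Consider a deterministic one-election mechanism that is always safe when all $n$ identities vote. If $x$ is not $0$-robust, the sybils can force an outcome $y$ with $x\notin\calB(r_t,y)$.
\end{observation}

\begin{proof}
Let $P$ witness that $x$ is not $0$-robust. The sybils cast the ballots of $P\setminus P_t$, and any remaining sybils vote arbitrarily. The $n$ ballots then contain $P$, which is large enough to be the honest profile. So $y\in\calB(r_t,\calG_t(P))$. If $x\in\calB(r_t,y)$, the triangle inequality would give $x\in\calB(r_t,\calG_t(P))$.
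\end{proof}

\begin{definition}[Ledger mechanism, general domain]
The questions of election $t$ are all subsets of $A_t$, and $M$ is an upper bound on $\sum_t2^{|A_t|}$. A profile $P$ is \emph{plausible} if $(1-\sigma)n\le|P|\le n$ and $P(Q)\le n\hat o_Q$ for all $Q\subseteq A_t$. The mechanism returns a point of
\[
F_t=\bigcap_{P\text{ plausible}}\calB(r_t,\calG_t(P))
\]
that is farthest from $r_t$. If no profile is plausible, it returns $r_t$.
\end{definition}

Call a rule \emph{majoritarian} if for every ballot $a$ there is an outcome that it returns whenever more than half of the ballots equal $a$. Plurality, instant runoff, Condorcet-consistent rules, issue-wise Majority and the median on a tree are all majoritarian.

\begin{theorem}\label{thm:general}
Let the base rules be anonymous, with finite sets of ballots and outcomes. Against every adversary, the following hold together with probability at least $1-\delta_0$.
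\begin{enumerate}
\item[(a)] Every outcome of the Ledger mechanism is safe.
\item[(b)] In every election that is not $\eps$-loose, the outcome is at least as far from $r_t$ as every $\eps$-robust outcome, and it equals $\calG_t(P_t)$ if that outcome is $\eps$-robust.
\item[(c)] If the rules are majoritarian, $\eta$ satisfies~\eqref{eq:eta} and $\ell\ge k-1$, then the outcome differs from $\calG_t(P_t)$ in fewer than $k$ of the elections in which all honest opinions coincide.
\end{enumerate}
The number of elections excluded in (b) is bounded by Theorem~\ref{thm:loose}, under its hypotheses.
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:valid}. Since $P_t(Q)=|O_Q|$, the profile $P_t$ is plausible. Hence $r_t\in F_t\subseteq\calB(r_t,\calG_t(P_t))$, which proves (a). Note also that $\calG_t(P_t)$ is the unique point of $\calB(r_t,\calG_t(P_t))$ farthest from $r_t$, so it is chosen whenever it belongs to $F_t$.

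For (b), let $P$ be plausible, and let $Q$ be the set of ballots that occur more often in $P$ than in $P_t$. As the election is not $\eps$-loose,
\[
|P\setminus P_t|=P(Q)-P_t(Q)\le n\hat o_Q-|O_Q|<|S|+\eps n .
\]
So every $\eps$-robust outcome belongs to $F_t$.

For (c), let $a$ be the common honest opinion and $Q=A_t\setminus\{a\}$. Then $N_Q\subseteq S$, so by~\eqref{eq:few} we have $\hat o_Q<q$ in all but at most $k-1$ of these elections. When $\hat o_Q<q$, every plausible profile satisfies $P(Q)<qn\le|P|/2$. Thus $\calG_t(P)=\calG_t(P_t)$ for every plausible $P$, and this outcome belongs to $F_t$.
\end{proof}

For example, suppose that honest voters have fixed ideal points in $\mathbb R^D$, and in each election strictly rank at most $m$ candidates by distance. The rankings in $d$ elections are determined by at most $d\binom m2$ hyperplanes, which form at most $(dm^2)^D$ cells. So the dimension is $O(D\log(Dm))$. Parts (a) and (b) then apply to Borda, Kemeny, instant runoff or any other anonymous rule, with a number of exceptions independent of $T$.

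\section{A Polynomial-Time Variant}\label{sec:lp}

Computing $\hat o_Q$ by enumeration involves up to $2(8M)^\ell$ tests. For two alternatives, a linear program can take the place of the tests. The resulting bounds are weaker, but still independent of $T$. The analysis is a second-moment argument of the kind used for the Johnson bound in coding theory.

For $g,g':V\to\mathbb R$ put $\ip g{g'}=\frac1n\sum_ig(i)g'(i)$ and $\|g\|^2=\ip gg$. Let $\sigma$, $\phi$ and a tolerance $\gamma\in(0,1]$ be rational.

\begin{definition}[Linear Ledger mechanism]
In election $t$, maximize $\ip u1$ over functions $u,w:V\to\mathbb R$ subject to
\[
0\le u\le1,\qquad 0\le w\le\one_{N_t}/\phi,\qquad\ip w1\le2,\qquad|\ip{u-w}{\xi_s}|\le\gamma\quad\text{for all }s<t.
\]
Keep $r$ if the maximum is at least $q$, and adopt $p$ otherwise. Store as $\xi_t$ the function $u-w$ of an optimal solution, with each value rounded toward zero to a multiple of $\gamma$.
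\end{definition}

In words, $u$ is a conjectured opposition and $w$ is a reweighted sample of it. Their difference has to look like fresh sampling noise. The program is feasible, since $u=w=0$ is allowed. The rounding keeps its size polynomial in $n$, $T$ and the bit length of the parameters.

\begin{theorem}\label{thm:lp}
The Linear Ledger mechanism runs in polynomial time and is $\delta$-safe for $\delta=T^2\exp(-\gamma^2\phi^3n/3)$. Let $\eps\in(0,1]$ and $m=e(d+1)\big(8e/(\eps\phi)\big)^d$, and suppose that $\gamma\le\eps^2/(32m)$. Then, in every run and in every set of elections on which the honest opinions have VC dimension at most $d$, it blocks at most $24m/(\phi\eps^2)$ proposals that are $\eps$-clear.
\end{theorem}

For $\sigma<1/3$, unanimous proposals correspond to $d=0$ and $\eps=(1-3\sigma)/2$. So $O\big(1/(\phi(1-3\sigma)^2)\big)$ of them are blocked.

\begin{proof}
The constraints give $|\xi_t|\le1/\phi$, $\ip{|\xi_t|}1\le3$ and $\|\xi_t\|^2\le\|u\|^2+\|w\|^2\le3/\phi$. Rounding changes each value by at most $\gamma$, so $|\ip{\xi_t}{\xi_s}|\le4\gamma$ for $s<t$.

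\smallskip\noindent\textbf{Safety.}
Condition on everything before the draw of $R_t$, and try $u=\one_{O_t}$ and $w=\one_{R_t\cap O_t}/\phi$. The constraint $\ip w1\le2$ fails with probability at most $e^{-\phi n/3}$. For $s<t$, the quantity $\ip{u-w}{\xi_s}$ is a sum of independent centered terms whose ranges have lengths $|\xi_s(i)|/(\phi n)$. The squares of these lengths sum to at most $3/(\phi^3n)$. By Hoeffding's inequality, the constraint for $s$ fails with probability at most $2\exp(-2\gamma^2\phi^3n/3)$. Summing over $s$ and $t$, this solution is feasible in all elections with probability at least $1-\delta$. Its value is $|O_t|/n$, which is at least $q$ whenever $p$ is unsafe.

\smallskip\noindent\textbf{Blocked proposals.}
Number the blocked $\eps$-clear proposals in the given set as $1,\dots,K$. Put $B_j=H\setminus O_j$ and $b(i)=\{j:i\in B_j\}$. The optimal solution for proposal $j$ has $\ip u1\ge q$ and $w=0$ on $B_j$, while $|V\setminus B_j|\le(q-\eps)n$. Hence $\ip{\xi_j}{\one_{B_j}}\ge\eps-\gamma\ge3\eps/4$, and
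\begin{equation}\label{eq:lp}
\frac1n\sum_{i\in H}\sum_{j\in b(i)}\xi_j(i)\ge3\eps K/4 .
\end{equation}

Haussler's packing theorem~\cite{Haussler} states that a family of subsets of $[K]$ with VC dimension at most $d$ and pairwise symmetric differences at least $\lambda K$ has at most $e(d+1)(2e/\lambda)^d$ members. Apply it to a maximal such subfamily of $\{b(i):i\in H\}$, with $\lambda=\eps\phi/4$. This splits $H$ into at most $m$ classes $C$, each with a set $c_C\subseteq[K]$ that differs from $b(i)$ in at most $\lambda K$ places for all $i\in C$. Replacing each $b(i)$ by $c_C$ changes the left side of~\eqref{eq:lp} by at most $\lambda K/\phi=\eps K/4$. By the Cauchy--Schwarz inequality,
\[
\frac{\eps K}2\le\sum_C\Big\langle\sum_{j\in c_C}\xi_j,\one_C\Big\rangle
\le\sqrt{\frac{3K}\phi+4\gamma K^2}\ \sum_C\|\one_C\|
\le\sqrt{m\Big(\frac{3K}\phi+4\gamma K^2\Big)} .
\]
Squaring and using $4m\gamma\le\eps^2/8$ gives $K\le24m/(\phi\eps^2)$.
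\end{proof}

\section{Discussion and Outlook}\label{sec:discussion}

In a single election, sybils and absentees draw on a common budget, $3\sigma+\mu<1$. In a sequence of linked elections with a turnout floor, their roles separate. The fraction of sybils decides which changes can be guaranteed, as it does under full participation. Turnout decides only how many exceptions there are, provided that the opinions have finite dimension or that participation is uniform at the known rate.

The gain rests on assumptions that a single election does not need. The mechanism must link ballots to persistent pseudonyms, and Remark~\ref{rem:totals} shows that totals alone do not suffice. The floor $\phi$ must be correct, because silence is read as evidence of consent and an overestimate of $\phi$ can violate safety. We close with three questions.

\begin{itemize}
\item \textbf{Population size.} Theorem~\ref{thm:unanimous} uses small tests and applies to communities of realistic size. Theorem~\ref{thm:loose}(a) needs a population exponential in $(d/\eps)\log(1/\eps)$, and Theorem~\ref{thm:lp} has a number of exceptions exponential in $d$. Can the optimal number of exceptions be attained efficiently in smaller populations?
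\item \textbf{Privacy.} The mechanism uses only counts within tests. How much must its decisions reveal about individual records?
\item \textbf{Incentives.} An objection today affects how a voter's later ballots are read. Our guarantees hold as long as honest voters are sincere and respect the floor. When is this behavior an equilibrium?
\end{itemize}

\end{document}
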